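# Over-Pruning in the Sequential Quasi-Newton Method for Change-Point Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential quasi-Newton method (SeN) of Zhang and Dawn speeds up penalized change-point detection by evaluating each segment cost at an average of one-pass iterates. It keeps the pruning rule of PELT, which was designed for exact costs. This paper asks which candidates that rule discards when it is given the approximate costs. It discards nearly all of them. In generalized linear models with no change, SeN makes only $O_P(T)$ updates on $T$ observations, against the known bound $O(T^2)$. For the same reason it misses changes smaller than $\exp\{-(c_*+o(1))\sqrt{\log T}\}$, whereas PELT finds changes of size $T^{-1/2+o(1)}$. The constant $c_*=1.148\ldots$ is determined by the first zero of the Airy function and depends on neither the model nor the dimension. In the Gaussian location model we show that it is sharp, and we find the exponent of the delay above the threshold. A small modification restores the detection rate of PELT up to logarithmic factors.

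## 1 Introduction

Many change-point procedures minimize a sum of segment costs plus a penalty for each change. Dynamic programming finds the minimum exactly (Jackson et al., 2005). PELT (Killick et al., 2012) accelerates it by discarding candidates that can never be optimal again. This saves little when changes are rare, because PELT does not prune within a homogeneous stretch (see Maidstone et al., 2017).

Zhang and Dawn (2022) reduce the price of each cost value instead. Every candidate carries a parameter estimate, which receives one gradient or quasi-Newton step per observation. The segment cost is evaluated at the average of these iterates. The method underlies the package fastcpd (Li and Zhang, 2026). Both papers express its complexity through $\sum_t|R_t|$, where $R_t$ is the candidate set, and use the same symbol for the candidate set of PELT.

These two sets need not be alike. The pruning rule of PELT rests on an inequality between exact minima, and even a bounded error can reverse it. We study the consequences for the quasi-Newton version, SeN, and obtain the following results.

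1. We show that, in a homogeneous stretch, passing the pruning tests is asymptotically a monotonicity condition on a Wald statistic. This condition lasts for $n$ steps with probability $\exp\{-(\kappa+o(1))\log^2n\}$, where
$$\kappa=\frac{\alpha^{3/2}}{6\pi}=0.1896\ldots$$
and $-\alpha=-2.3381\ldots$ is the largest zero of the Airy function Ai.

2. In generalized linear models, for any initialization, SeN makes $O_P(T)$ updates when there is no change. It also misses changes below $\exp\{-\sqrt{\log T/(4\kappa)}\}$, in the sense of Theorem 4.2. In particular, it misses a change of size $T^{-\gamma}$ for every $\gamma>0$.

3. In the Gaussian location model this threshold is sharp. Somewhat larger changes are reported, but late by an explicit power of $T$.

4. Postponing removals on a dyadic schedule repairs the method.

| | PELT | SeN | SeN with deferred removal |
|---|---|---|---|
| Cost values computed, no change | $T(T+1)/2$ | $O_P(T)$ | $O_P(T\log T)$ |
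| Size $\Delta$ of a detectable change at $T/2$ | $T^{-1/2+o(1)}$ | $e^{-(1+o(1))\sqrt{\log T/(4\kappa)}}$ | $T^{-1/2+o(1)}$ |
| Location error | $\Delta^{-2}\,\mathrm{polylog}\,T$ | $e^{(4\kappa+o(1))\log^2(1/\Delta)}$ | $\Delta^{-2}\,\mathrm{polylog}\,T$ |

*Table 1. The count for PELT applies if it never prefers a false change. The last two entries for SeN are lower bounds in generalized linear models and are attained in the Gaussian model. The last one refers to the range of Theorem 4.3.*

We know of no earlier result on the output of SeN or on the size of its candidate set. The closest guarantees concern other procedures. Qian et al. (2025) obtain nearly optimal rates for optimal partitioning with proxy fits, and Cao et al. (2017) analyze online detectors based on one-sample updates.

For a scalar parameter, our monotonicity condition is a persistence problem for a stationary Gaussian process whose spectral density vanishes at zero. Feldheim et al. (2021) give superexponential upper bounds for such problems. We need the exact constant, in every dimension and under perturbation, so we give a direct proof. It uses the classical link between the Airy function and Brownian motion with an area penalty (see Ferrari and Spohn, 2005).

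Section 2 recalls the algorithm. Section 3 explains the mechanism and the repair. Section 4 states the theorems, Section 5 concludes, and the Appendix contains the proofs.

## 2 Dynamic Programming with Sequential Costs

### 2.1 The algorithm

Let $z_1,\dots,z_T$ be the data and $l(z,\theta)$ a loss, with $\theta$ in a compact convex set $\Theta\subset\mathbb R^d$. Write $J_t(\theta)=\nabla^2l(z_t,\theta)$, and let $\mathcal P_\Theta$ be the Euclidean projection. A candidate $\tau$ starts from values $\hat\theta_{\tau+1:\tau+1}$ and $H_{\tau+1:\tau+1}$ and is updated by
$$\hat\theta_{\tau+1:t}=\mathcal P_\Theta\big(\hat\theta_{\tau+1:t-1}-H_{\tau+1:t-1}^{-1}\nabla l(z_t,\hat\theta_{\tau+1:t-1})\big),\qquad H_{\tau+1:t}=H_{\tau+1:t-1}+J_t(\hat\theta_{\tau+1:t}).$$
Its approximate cost is
$$\widehat C(z_{\tau+1:t})=\sum_{i=\tau+1}^tl(z_i,\bar\theta_{\tau+1:t}),\qquad \bar\theta_{\tau+1:t}=\frac1{t-\tau}\sum_{j=\tau+1}^t\hat\theta_{\tau+1:j}.$$
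With a penalty $\beta$, $F(0)=-\beta$ and $R_1=\{0\}$, SeN computes
$$F(t)=\min_{\tau\in R_t}\{F(\tau)+\widehat C(z_{\tau+1:t})+\beta\}$$
and a minimizer $\tau^*(t)$. The reported set $\mathcal C(T)$ consists of the positive terms of $\tau^*(T),\tau^*(\tau^*(T)),\dots$

### 2.2 Pruning

A candidate $\tau\in R_t$ has *age* $t-\tau$. It *passes the test* at time $t$ if
$$F(\tau)+\widehat C(z_{\tau+1:t})\le F(t).\tag{1}$$
The set $R_{t+1}$ consists of $t$ and the candidates that pass.

PELT is the same recursion with the exact cost $C(z_{\tau+1:t})=\min_\theta\sum_{i=\tau+1}^tl(z_i,\theta)$. While it prefers no change, its test reads $C(z_{1:\tau})+C(z_{\tau+1:t})\le C(z_{1:t})$, which always holds.

**Remark 2.1.** Zhang and Dawn print the pruning step with $C$ in place of $\widehat C$. Their algorithm never computes $C$, and doing so would forfeit its stated complexity. We therefore take (1) as the definition of the method.

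## 3 Methodology

### 3.1 Pruning as a monotonicity condition

This subsection is heuristic. For a sequence $w=(w_1,w_2,\dots)$ in $\mathbb R^d$, define
$$W_k=\sum_{i\le k}w_i,\qquad S_k=\sum_{j\le k}\frac{W_j}{j},\qquad G_k(w)=\frac1kS_k^\top\Big(W_k-\frac{S_k}2\Big).\tag{2}$$
Take the squared loss and centered data $w$, and let the iterates be the running means $W_k/k$. Their average is $S_k/k$, and $G_k$ is the reduction in loss that this average achieves over the true parameter.

A young candidate competes with an old one whose estimate is almost exact. Its test at age $k$ is therefore approximately $G_k\ge0$.

Now replace $W_k$ by a Brownian motion $W(t)$, and put
$$S(t)=\int_0^t\frac{W(u)}u\,du,\qquad Y(s)=e^{-s/2}S(e^s),\qquad V(s)=Y'(s).\tag{3}$$
The analogue of $G_k$ is $Y^\top V=\frac12(\|Y\|^2)'$. A candidate thus survives only while $\|Y\|^2$, the Wald statistic of its averaged iterate, does not decrease. Since $Y$ is stationary, this is very unlikely to last.

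A change $\delta$ starts to help a candidate at an age of about $\|\delta\|^{-2}$. There are at most $T$ candidates, so detection should require $T\exp\{-\kappa\log^2(\|\delta\|^{-2})\}\ge1$.

### 3.2 Deferred removal

Let $2^{\nu(\tau)}$ be the largest power of two dividing $\tau\ge1$. In *SeN with deferred removal*, a candidate $\tau\ge1$ that first fails (1) at time $t$ remains in the candidate set through time $\max\{t,\tau+2^{\nu(\tau)}\}$.

Such lifetimes are used in online learning by Hazan and Seshadhri (2009). Moen (2025) uses a related grid for online change-point detection.

## 4 Asymptotic Analysis

We first state the survival estimate.

**Theorem 4.1.** Let $\zeta_1,\zeta_2,\dots$ be independent centered vectors in $\mathbb R^d$ with identity covariance and $Ee^{\|\zeta_i\|}\le K_0$.

(i) For each $\epsilon\in(0,1)$, uniformly over such laws,
$$P\big\{G_k(\zeta)\ge-(\log n)^{-4}\text{ for all }n^\epsilon\le k\le n\big\}\le\exp\{-(\kappa(1-\epsilon)^2-o(1))\log^2n\}.$$

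(ii) If the $\zeta_i$ are standard normal, then for each $\varrho>0$ and unit vector $\mathbf e$,
$$P\big\{G_k(\zeta)\ge1/\log n,\ \mathbf e^\top W_k\ge0,\ \|W_k\|\le\varrho k\text{ for all }k\le n\big\}\ge\exp\{-(\kappa+o(1))\log^2n\}.$$

To apply it to the algorithm, we use the following assumptions. Only $\xi$, $\delta$, $\beta$ and the initial values may depend on $T$.

- **A1.** The $z_i=(x_i,y_i)$ are independent. The $x_i$ are i.i.d. bounded $d\times d'$ matrices with $Ex_ix_i^\top$ nonsingular. Given $x_i$, the response $y_i\in\mathbb R^{d'}$ has density $e^{-l(z_i,\theta_i)}$ with respect to a fixed measure, where $l(z,\theta)=\psi(x^\top\theta)-y^\top x^\top\theta$. The cumulant function $\psi$ is finite everywhere and has a positive definite Hessian.
- **A2.** $\theta_i=\theta_0+\delta\mathbf 1\{i>\xi\}$, where $\theta_0$ is interior to $\Theta$ and $\delta\to0$. We allow $\delta=0$.
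- **A3.** Let $\mathcal I(\theta)=EJ_i(\theta)$, and let $\mathcal H$ be the convex hull of $\mathcal I(\Theta)$. Then $v^\top A^{-1}A'v>0$ for all $A,A'\in\mathcal H$ and $v\ne0$.
- **A4.** $\hat\theta_{t:t}\in\Theta$, and $H_{t:t}$ is symmetric with eigenvalues in a fixed compact subset of $(0,\infty)$. Both may depend on the whole data set.
- **A5.** $\beta=b\log T$ for a constant $b>1$.

We measure the smallness of the change by
$$a_T=\frac{4\kappa\log^2(1/\|\delta\|)}{\log T},$$
with $a_T=\infty$ if $\delta=0$. We set $\max\emptyset=0$.

**Theorem 4.2.** Under A1–A5, if $\liminf a_T>1$, then SeN satisfies
$$\sum_{t=1}^T|R_t|=O_P(T)\qquad\text{and}\qquad\max\mathcal C(T)=O_P(1).$$

Thus nothing is reported once change-points near the boundary are trimmed, as Zhang and Dawn recommend. Let $\hat\tau$ be the first reported change-point after time $\log T$, with $\hat\tau=\infty$ if there is none.

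**Theorem 4.3.** Assume A1–A5, $a_T\to a\in(0,1)$, and that $\xi/T$ has a limit in $(0,1)$. Fix $\eta\in(0,a)$.

(i) $P(\hat\tau>\xi+T^{a-\eta})\to1$.

(ii) In the Gaussian location model ($x_i=I$, $\psi=\|\cdot\|^2/2$) with $\hat\theta_{t:t}=\mathcal P_\Theta(y_t)$ and $H_{t:t}=2I$, we also have $P(\hat\tau\le\xi+T^{a+\eta})\to1$.

In this range $\|\delta\|^{-2}=T^{o(1)}$, so the delay is far larger than the error of the repaired method.

**Theorem 4.4.** Under A1–A5, SeN with deferred removal has the following properties.

(i) If $\delta=0$, then $\sum_t|R_t|=O_P(T\log T)$ and $\max\mathcal C(T)=O_P(1)$.

(ii) There is a constant $K_1$ such that, if $\min(\xi,T-\xi)\ge n_\delta:=(\log T)^{K_1}/\|\delta\|^2$, a change-point within $n_\delta$ of $\xi$ is reported with probability tending to one. The same holds for PELT.

**Remark 4.1.** A1 covers linear, logistic and Poisson regression with bounded covariates. A3 ensures that the Newton direction points toward $\theta_0$. It holds whenever $d=1$, for every quadratic loss, and in general if $\Theta$ is small enough. A4 allows the blockwise preliminary estimates of Zhang and Dawn. A5 covers their penalty $(d+1)\log(T)/2$ for $d\ge2$, but not the boundary case $d=1$.

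**Remark 4.2.** In Theorem 4.3(ii), each iterate is the exact segment mean unless the projection has acted. The loss of power therefore occurs even with perfect optimization steps. It comes from combining averaging with pruning.

**Remark 4.3.** The sum $\sum_t|R_t|$ counts updates and cost values, as in Zhang and Dawn's complexity table. For quadratic losses it is the order of the running time. For other losses, evaluating $\widehat C$ also requires a pass over the segment.

**Remark 4.4.** We do not use the convergence theorem of Zhang and Dawn (2022), which concerns their gradient version. As stated, it can fail on a segment containing a change. Take $l=(z-\theta)^2/2$, $\Theta=[-2,2]$, $H_t=t/2$, and $n/2$ zeros followed by $n/2$ ones. After the change, $1-\hat\theta_t\sim(n/2t)^2$. The averaged iterate tends to $1/4$, so the excess cost per observation tends to $1/32$ rather than to zero.

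## 5 Concluding Remarks

The cost errors of SeN on homogeneous segments are negligible beside the penalty. They matter because the pruning test has no margin. An approximate cost used inside PELT should therefore be checked against the pruning inequality as well as against the exact cost.

Our results are asymptotic, and we have not quantified the $o(1)$ terms. They do not contradict the simulations of Zhang and Dawn at $T=1500$, where the leading-order threshold is about $0.045$. Sharpness outside the Gaussian model, the case $b=1$, and the gradient and multiple-epoch versions remain open.

## References

Bercu, B., Godichon, A. and Portier, B. (2020). An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. *SIAM J. Control Optim.* 58.

Cao, Y., Xie, L., Xie, Y. and Xu, H. (2017). Nearly second-order asymptotic optimality of sequential change-point detection with one-sample updates. arXiv:1705.06995.

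Donsker, M. D. and Varadhan, S. R. S. (1975, 1976). Asymptotic evaluation of certain Markov process expectations for large time, I and III. *Comm. Pure Appl. Math.* 28 and 29.

Feldheim, N., Feldheim, O. and Nitzan, S. (2021). Persistence of Gaussian stationary processes: a spectral perspective. *Ann. Probab.* 49.

Ferrari, P. L. and Spohn, H. (2005). Constrained Brownian motion: fluctuations away from circular and parabolic barriers. *Ann. Probab.* 33.

Hazan, E. and Seshadhri, C. (2009). Efficient learning algorithms for changing environments. *ICML*.

Jackson, B. et al. (2005). An algorithm for optimal partitioning of data on an interval. *IEEE Signal Process. Lett.* 12.

Killick, R., Fearnhead, P. and Eckley, I. A. (2012). Optimal detection of changepoints with a linear computational cost. *J. Amer. Statist. Assoc.* 107.

Li, X. and Zhang, X. (2026). fastcpd: Fast change point detection in R. *J. Stat. Softw.* 116(6).

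Maidstone, R., Hocking, T., Rigaill, G. and Fearnhead, P. (2017). On optimal multiple changepoint algorithms for large data. *Stat. Comput.* 27.

Moen, P. A. J. (2025). A grid-based methodology for fast online changepoint detection. arXiv:2504.09573.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.

Qian, C., Wang, G. and Zou, C. (2025). Reliever: Relieving the burden of costly model fits for changepoint detection. arXiv:2307.01150.

Zaitsev, A. Yu. (1998). Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM Probab. Stat.* 2.

Zhang, X. and Dawn, T. (2022). Sequential gradient descent and quasi-Newton's method for change-point analysis. arXiv:2210.12235.

## 6 Appendix

### 6.1 Technical details

We prove Theorems 4.2–4.4 here. The two lemmas they use are in Section 6.2, and Theorem 4.1 is proved in Section 6.3.

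Throughout, $T$ is large, $c$ denotes positive constants, and the data are continued beyond $T$ under the same model. Put $\mathcal I_0=\mathcal I(\theta_0)$ and
$$\zeta_i=-\mathcal I(\theta_i)^{-1/2}\nabla l(z_i,\theta_i),\qquad u_i=-\nabla l(z_i,\theta_0)=\mathcal I(\theta_i)^{1/2}\zeta_i+O(\|\theta_i-\theta_0\|).$$
By A1, the $\zeta_i$ satisfy the hypotheses of Theorem 4.1. The $J_i$ are uniformly bounded and Lipschitz on $\Theta$, with $J_i(\theta)\succeq cJ_i(\theta_0)$. We write $\zeta_{s+\cdot}=(\zeta_{s+1},\zeta_{s+2},\dots)$.

**Definition 6.1 (Regularity).** A stretch of data is *$L$-regular* if, on each of its subintervals,
$$\Big\|\sum\zeta_i\Big\|\le L\sqrt k\qquad\text{and}\qquad\sup_{\theta\in\Theta}\Big\|\sum\{J_i(\theta)-\mathcal I(\theta)\}\Big\|\le L\sqrt k,$$
where $k$ is the length of the subinterval. The notation $\tilde O$ hides constants and fixed powers of $L$.

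By Bernstein's inequality and a net of mesh $1/n$, a stretch of large length $n$ is $(\log n)^3$-regular with probability at least $1-e^{-c\log^3n}$.

Define
$$g(s,t)=\sum_{i=s+1}^tl(z_i,\theta_0)-\widehat C(z_{s+1:t}),\qquad \Lambda(s,t)=\sum_{i=s+1}^t\{l(z_i,\theta_0)-l(z_i,\theta_i)\},$$
and $\Phi(t)=F(t)-\sum_{i\le t}l(z_i,\theta_0)$. Then
$$\Phi(t)=\min_{\tau\in R_t}\{\Phi(\tau)-g(\tau,t)+\beta\},$$
and the test (1) reads $\Phi(\tau)-g(\tau,t)\le\Phi(t)$.

**Proof of Theorem 4.2.** Steps 1–3 use only $\liminf a_T>0$.

*Step 1: a good event.* Fix $\epsilon\in(0,1)$, $b'\in(1,b)$ and a large integer $M$. Let $N^*=\lceil\exp\{(\log T)^{2/3}\}\rceil$. Let $\mathcal E$ be the event that

- (E1) $z_{1:t}$ is $(\log t)^3$-regular for every $t>M$;
- (E2) $\tau^*(t)=0$ for $t\le4M$;
- (E3) $g(s,t)\le\Lambda(s,t)+b'\log T$ whenever $t\le T$ and $t-s\le N^*$.

The probability of (E1) tends to one as $M\to\infty$, uniformly in $T$. For fixed $M$, the probability of (E2) tends to one, because the costs involved are $O_P(1)$ and $\beta\to\infty$.

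For (E3), note that $\exp\sum_{i=s+1}^t\{l(z_i,\theta_i)-l(z_i,\theta)\}$ has mean one for each $\theta$. Apply Markov's inequality to all the segments and to a net of $\Theta$ of mesh $(N^*)^{-2}$. This is a union of $T^{1+o(1)}$ events. Under (E1), passing to the net changes each sum by $o(1)$. Hence $\liminf_TP(\mathcal E)\to1$ as $M\to\infty$. We work on $\mathcal E$.

*Step 2: the increments of $\Phi$.* Call a candidate *early* if it is at most $M$. Call a time $t$ *quiet* if $\tau^*(v)$ is early for all $v\le t$. For $M<\tau<t\le2\tau$, put
$$D=D(\tau,t)=\max\{|g(\sigma,v)-g(\sigma,\tau)|:\ \sigma\le\min(M,\tau/2),\ \tau\le v\le t\}.$$
Let $v\in[\tau,t]$. Any $\sigma\le\min(M,\tau/2)$ in $R_v$ also lies in $R_\tau$, so
$$\Phi(\sigma)-g(\sigma,v)+\beta\ge\Phi(\tau)-D.\tag{4}$$
By (E2), an early $\tau^*(v)$ is at most $\tau/2$. Therefore
$$\Phi(v)\ge\Phi(\tau)-D\quad\text{if }\tau^*(v)\text{ is early}.\tag{5}$$

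Suppose that $t-1$ is quiet and $2D\le\beta$, and let $\sigma=\tau^*(\tau)$. For $\tau\le v<t$, (5) gives
$$\Phi(\sigma)-g(\sigma,v)\le\Phi(\tau)-\beta+D\le\Phi(v).$$
So $\sigma$ passes these tests and lies in $R_t$. It follows that
$$\Phi(t)\le\Phi(\tau)+D\quad\text{if }t-1\text{ is quiet and }2D\le\beta.\tag{6}$$

*Step 3: lifetimes.* Put $N=\lfloor\min(\|\delta\|^{-2(1-\epsilon)},N^*)\rfloor$ and
$$N_\tau=\begin{cases}\min(\lfloor\sqrt\tau\rfloor,N^*)&\text{if }\tau+N^*\le\xi,\\ \min(\lfloor\sqrt\tau\rfloor,N)&\text{otherwise.}\end{cases}$$
Apply Lemma 6.2 with $L=\log^3(2\tau)$. Since $\|\delta\|\le e^{-c\sqrt{\log T}}$, for $M$ large and $M<\tau\le T$ we get
$$D(\tau,\tau+N_\tau)=\tilde O\big(\tau^{-1/4}+\|\delta\|^\epsilon\mathbf 1\{\tau+N^*>\xi\}\big)\le N_\tau^{-\epsilon/4}.\tag{7}$$

Let $\mathcal A_\tau(n)$ be the event that either $z_{\tau+1:\tau+n}$ is not $(\log n)^3$-regular, or $\zeta_{\tau+\cdot}$ satisfies the event in Theorem 4.1(i). It depends only on $z_{\tau+1:\tau+n}$. Uniformly in $\tau$ and $T$,
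$$P(\mathcal A_\tau(n))\le p(n)=\exp\{-(\kappa(1-\epsilon)^2-o(1))\log^2n\}.$$

We claim that there is a constant $n_0$ such that, for $\tau>M$ and $n_0\le n\le N_\tau$,
$$\tau\text{ passes its first }n\text{ tests and }\tau+n-1\text{ is quiet}\ \Longrightarrow\ \mathcal A_\tau(n)\text{ occurs}.\tag{8}$$
Indeed, (6) and (7) give $g(\tau,\tau+k)\ge-n^{-\epsilon/4}$ for $k\le n$. If the stretch extends beyond $\xi$, then $n\le N$, so $\|\delta\|\sqrt n\le n^{-\epsilon/2}$. If the stretch is $(\log n)^3$-regular, Lemma 6.1(c) now gives
$$G_k(\zeta_{\tau+\cdot})\ge-n^{-\epsilon/4}-\tilde O(n^{-\epsilon/2})\qquad(n^\epsilon\le k\le n).$$
This proves (8).

Let $t$ be the first time that is not quiet, and let $\tau=\tau^*(t)$. Suppose that $t-\tau\le N_\tau$. Then (6) gives $g(\tau,t)\ge\beta-1$. But $\Lambda(\tau,t)$ is either zero or $\tilde O(\|\delta\|\sqrt N+N\|\delta\|^2)=o(1)$, which contradicts (E3). Hence $\tau$ has passed $N_\tau$ tests, and $\mathcal A_\tau(N_\tau)$ occurs. We have shown the following.

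> **(∗)** If $\mathcal A_\tau(N_\tau)$ fails for all $M<\tau\le t$, then $t$ is quiet. Moreover, every $\tau>M$ with $\tau+N_\tau\le t$ fails a test by age $N_\tau$.

*Step 4: conclusion.* Choose $\epsilon$ with $(1-\epsilon)^4\liminf a_T>1$. Then
$$\sum_{M<\tau\le T}p(N_\tau)\le\sum_{\tau>M}p(\lfloor\sqrt\tau\rfloor)+Tp(N^*)+Tp(N).\tag{9}$$
The last two terms tend to zero, and the first is small for large $M$. By (∗), $T$ is quiet with probability arbitrarily close to one. This gives $\max\mathcal C(T)=O_P(1)$.

On the same event, (8) shows that each $\tau>M$ belongs to at most $n_0+\sum_{n\ge n_0}\mathbf 1_{\mathcal A_\tau(n)}$ of the sets $R_t$. This bound has expectation $O(1)$. Early candidates contribute at most $(M+1)T$ in total. Markov's inequality completes the proof. ∎

**Proof of Theorem 4.3.** (i) Choose $\epsilon$ with $a(1-\epsilon)^4>a-\eta$, and apply (∗) with $t=\lfloor\xi+2T^{a-\eta}\rfloor$. The last term of (9) is replaced by $(N^*+2T^{a-\eta})p(N)$, which tends to zero. Since $N^*=T^{o(1)}$, all candidates in $(M,\xi+T^{a-\eta}]$ are discarded without ever being optimal.

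(ii) Choose $\gamma>0$ with $\sqrt{6\gamma}+\gamma<b-b'$, and set $\omega=\min\{\gamma/8,(b-b')/3\}$. It suffices to prove $\hat\tau\le\xi+2T^{a+\eta}$ for all small $\eta$. We may thus assume
$$a+\eta<1,\qquad\sqrt{48b\eta}<\omega,\qquad24\eta<\omega.$$
Take $\epsilon$ and the event from part (i), so that no candidate in $(M,\xi]$ is ever optimal. Put
$$n_1=\lceil\gamma\log T/\|\delta\|^2\rceil,\qquad n_2=\lceil8\beta/\|\delta\|^2\rceil.$$
Then $N<n_1<n_2\le N^*$.

For $\tau>\xi$, write $W_k^\tau=\sum_{i\le k}\zeta_{\tau+i}$. Here $u_{\tau+i}=\zeta_{\tau+i}+\delta$, and (2) gives
$$G_k(u_{\tau+\cdot})=G_k(\zeta_{\tau+\cdot})+\Lambda(\tau,\tau+k),\qquad\Lambda(\tau,\tau+k)=\delta^\top W_k^\tau+\tfrac k2\|\delta\|^2.\tag{10}$$
With probability tending to one, $\|W^\tau_k\|\le\sqrt{6k\log T}$ for all $\tau,k\le T$. By (E3) and the choice of $\gamma$,
$$g(\tau,\tau+k)<\beta-1\qquad(\tau>\xi,\ k\le n_1).\tag{11}$$
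Lemma 6.2 also gives $D(\tau,t)=O(T^{-c})$ whenever $\xi<\tau<t\le\xi+2T^{a+\eta}$ and $t-\tau\le n_2$.

*Step 1: some candidate reaches age $n_1$.* The window $(\xi,\xi+T^{a+\eta}]$ contains $T^{a+\eta-o(1)}$ disjoint blocks of length $n_1$. Apply Theorem 4.1(ii) with $\mathbf e=\delta/\|\delta\|$ and small $\varrho$. Each block satisfies its event with probability at least $T^{-a-o(1)}$. So, with probability tending to one, some block $(\tau',\tau'+n_1]$ with $\tau'>\xi$ does.

On that block the projection is inactive and the iterates are running means. By (10),
$$g(\tau',\tau'+k)=G_k(u_{\tau'+\cdot})\ge1/\log n_1\qquad(k\le n_1).\tag{12}$$

Let $t_1\le\infty$ be the first time at which a candidate larger than $\xi$ passes its test at age $n_1$. The time $\min(t_1,\tau'+n_1)$ is quiet. Otherwise the first non-early minimizer would have age at most $n_1$, contradicting (6) and (11). By (5) and (12), $\tau'$ passes every test up to that time. Hence $t_1\le\tau'+n_1$, and $t_1$ is quiet.

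Set $\tau=t_1-n_1$. Candidates in $(\xi,\tau)$ were discarded before $t_1$. Therefore no candidate in $(M,\tau)$ is ever optimal. By (8), $\mathcal A_\tau(N)$ occurs.

*Step 2: the noise after $\tau$ is small.* Consider the event that, for some $s$ in the window, $\mathcal A_s(N)$ occurs and $\|W^s_k-W^s_N\|>\sqrt{6\eta k\log T}$ for some $k\in(N,n_2]$. By independence, its probability is at most
$$T^{a+\eta}\,p(N)\,n_2\,T^{-3\eta+o(1)}\to0.$$
Outside this event,
$$\|W_k^\tau\|\le\sqrt{6\log T}\,(\sqrt{\eta k}+\sqrt N)\qquad(k\le n_2).$$
Since $N\|\delta\|^2\le\|\delta\|^{2\epsilon}$, (2) gives $|G_k(\zeta_{\tau+\cdot})|\le(24\eta+o(1))\log T$ for $n_1\le k\le n_2$. For these $k$, the error in Lemma 6.1(b) is $\tilde O(\|\delta\|)=o(1)$. With (10), we obtain
$$\begin{aligned}\big|\Lambda(\tau,\tau+k)-\tfrac k2\|\delta\|^2\big|&\le\omega\log T&&(k\le n_2),\\ g(\tau,\tau+k)&\ge\Lambda(\tau,\tau+k)-\omega\log T&&(n_1\le k\le n_2).\end{aligned}\tag{13}$$

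*Step 3: $\tau$ survives until $t_2=\tau+n_2$.* Let $t_1<t\le t_2$. Let $s$ be the smallest term of $t,\tau^*(t),\tau^*(\tau^*(t)),\dots$ that exceeds $M$. By Step 1, $s\ge\tau$. By (5), $\Phi(s)\ge\Phi(\tau)-o(1)$.

If $s=t$, then $\tau$ passes, because $g(\tau,t)\ge(\gamma/2-2\omega)\log T$.

If $s<t$, apply (E3) to each segment between $s$ and $t$, and then use (13):
$$\begin{aligned}\Phi(t)&\ge\Phi(\tau)-\Lambda(s,t)+(b-b')\log T-o(1)\\&\ge\Phi(\tau)-g(\tau,t)+(b-b'-2\omega)\log T-o(1).\end{aligned}$$
So $\tau$ passes in this case too.

*Step 4: the early candidates are discarded.* By (13), $g(\tau,t_2)\ge3\beta$, so $\Phi(t_2)\le\Phi(\tau)-2\beta$. By (4), every remaining early candidate fails the test at $t_2$. The reported segment containing $t_2+1$ therefore begins at a change-point in $[\tau,t_2]$, and $t_2\le\xi+2T^{a+\eta}$. ∎

**Proof of Theorem 4.4.** (i) Deferrals of early candidates end by time $2M$. By (E2), statements (4)–(8) therefore remain valid. As in (9), we may assume that no $\mathcal A_\tau(N_\tau)$ with $M<\tau\le T$ occurs.

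Suppose that $t$ is the first time that is not quiet, and let $\tau=\tau^*(t)$. As before, $t-\tau>N_\tau$, so $\tau$ has already failed a test. Hence $k:=t-\tau\le2^{\nu(\tau)}\le\tau$. There are only $\sum_{\tau\le T}2^{\nu(\tau)}=O(T\log T)$ such pairs $(\tau,t)$.

Lemma 6.1 and the law of the iterated logarithm give $\max_{\sigma\le M,\,v\le T}|g(\sigma,v)|=O_P(\log\log T)$. Thus (6) forces $g(\tau,t)\ge\beta-o_P(\log T)$.

For $k\le N^*$ this contradicts (E3). For $k>N^*$, Lemma 6.1(c) and (2) give
$$g(\tau,t)\le\|W_k(\zeta_{\tau+\cdot})\|^2/(2k)+o(1).$$
By Bernstein's inequality over a net of directions, the first term exceeds $b'\log T$ with probability at most $T^{-b'+o(1)}$. A union bound over the pairs shows that $T$ is quiet with probability arbitrarily close to one. The deferrals add $O(T\log T)$ to the count in Theorem 4.2.

(ii) Assume that $z_{1:T}$ is $L$-regular with $L=\log^3T$. Apply Lemma 6.1, with $\theta_0+\delta$ in place of $\theta_0$ after the change. It shows that $\widehat C=\sum l(z_i,\theta_i)+\tilde O(1)$ on every segment without a change.

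Suppose that a reported segment $(\sigma,t]$ has $\sigma\le\xi-n_\delta$ and $t\ge\xi+n_\delta$. Then $\sigma\in R_\xi$. Split $(\xi,t]$ into $O(\log T)$ dyadic intervals. By deferral, the left end of each is a candidate at its right end. Chaining the recursion gives
$$\widehat C(z_{\sigma+1:t})+\beta=F(t)-F(\sigma)\le\sum_{i=\sigma+1}^tl(z_i,\theta_i)+\tilde O(1).\tag{14}$$

On a homogeneous stretch of length $n\ge L^3$, the summed loss has Hessian at least $cnI$. Its gradient at the true parameter $\theta'$ is $O(L\sqrt n)$. Its value at any $\theta$ therefore exceeds its value at $\theta'$ by at least $cn\|\theta-\theta'\|^2-O(L^2)$.

Apply this on both sides of $\xi$. The left side of (14) then exceeds $\sum l(z_i,\theta_i)$ by at least $cn_\delta\|\delta\|^2-O(L^2)$. This contradicts (14) when $K_1$ is large.

PELT computes the unpruned optimum and $C\le\widehat C$, so the same argument applies to it. ∎

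### 6.2 Linearization of the iterates

The first lemma is a pathwise form of the usual linearization in stochastic approximation (compare Polyak and Juditsky, 1992, and Bercu et al., 2020). Because it is pathwise, it allows arbitrary initial values.

**Lemma 6.1.** Let $z_{s+1:s+n}$ be $L$-regular, where $L\ge\log n$ and $L$ exceeds a large constant. Put $\bar\delta=n^{-1}\sum_{i=s+1}^{s+n}\|\theta_i-\theta_0\|$ and $\rho_k=k^{-1/2}+\bar\delta$. For $k\le n$:

(a) $\hat\theta_{s+1:s+k}-\theta_0=\tilde O(\rho_k)$;

(b) $g(s,s+k)=G_k(\mathcal I_0^{-1/2}u_{s+\cdot})+\tilde O(k\rho_k^3)$;

(c) if $k\bar\delta^2\le1$, then $g(s,s+k)=G_k(\zeta_{s+\cdot})+\tilde O(k^{-1/2}+\bar\delta\sqrt k)$.

*Proof.* Index everything by age and put $\Delta_k=\hat\theta_k-\theta_0$. The claims are trivial for $k\le L^8$. Post-change observations come last, so $\sum_{i\le k}\|\theta_i-\theta_0\|\le k\bar\delta$.

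Each gradient is $O(L)$. Since $J_i(\theta)\succeq cJ_i(\theta_0)$, regularity gives $H_k\succeq ckI$ for $k\ge L^3$. The steps at these ages are therefore $O(L/k)$.

*Entering a small ball.* Divide the ages beyond $L^6$ into blocks of length $B=\lceil L^3\rceil$. The iterate moves by $O(L^{-2})$ within a block. By regularity on each block, $H_k/k$ is within $O(L^{-1/2})$ of $\mathcal H$ for $k\ge L^7$.

Since the projection is nonexpansive,
$$\|\Delta_i\|^2\le\|\Delta_{i-1}\|^2-2\Delta_{i-1}^\top H_{i-1}^{-1}\nabla l(z_i,\hat\theta_{i-1})+O(L^2/i^2).$$
Sum this over a block $(k,k+B]$ with $k\ge L^7$. Freezing $\hat\theta$ and $H$ at age $k$ changes each term by $O(L^5/k^2)$. The block average of $\nabla l(z_i,\hat\theta_k)$ equals $A'\Delta_k+O(L^{-1/2}+\|\delta\|)$, where $A'=\int_0^1\mathcal I(\theta_0+v\Delta_k)\,dv\in\mathcal H$. By A3 and compactness,
$$\|\Delta_{k+B}\|^2\le\|\Delta_k\|^2-\frac Bk\big\{c\|\Delta_k\|^2-O(L^{-1/2}+\|\delta\|)\big\}.$$
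The factors $B/k$ over $[L^7,L^8]$ sum to about $\log L$. Hence, for any fixed $r>0$ and large $L$ and $T$, some $k_0\in[L^7,L^8]$ has $\|\Delta_{k_0}\|\le r$.

*Staying there.* While $\Delta_{k-1}$ is small, the projection is inactive. The two updates then give
$$H_k\Delta_k=H_{k-1}\Delta_{k-1}+u_k+O(L/k+\|\Delta_{k-1}\|^2).\tag{15}$$
Let $f(k)=r\sqrt{k_0/k}+L/\sqrt k+\bar\delta$, which is at most $3r$ for $k\ge k_0$. Summing (15) gives
$$k\|\Delta_k\|\le K\Big\{kf(k)+\sum_{k_0\le i<k}\|\Delta_i\|^2\Big\},$$
with $K\ge1$ independent of $r$. If $\|\Delta_i\|\le2Kf(i)$ for $k_0\le i<k$, the last sum is at most $24K^2r\,kf(k)$.

Choose $r$ so that $24K^2r\le1$ and the ball of radius $12Kr$ about $\theta_0$ lies in $\Theta$. By induction, the projection stays inactive and $\|\Delta_k\|\le2Kf(k)$. This proves (a).

*The cost.* By (a) and regularity, $H_k=k\mathcal I_0+\tilde O(k\rho_k)$. Summing (15) now gives $\mathcal I_0\Delta_k=W_k(u)/k+\tilde O(\rho_k^2)$. The average $\bar\Delta_k$ of $\Delta_1,\dots,\Delta_k$ therefore satisfies
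$$\mathcal I_0\bar\Delta_k=S_k(u)/k+\tilde O(\rho_k^2).$$
Taylor's formula gives
$$g=\bar\Delta_k^\top W_k(u)-\tfrac k2\bar\Delta_k^\top\mathcal I_0\bar\Delta_k+\tilde O(k\rho_k^3),$$
and (b) follows. For (c), use $W_j(\mathcal I_0^{-1/2}u)-W_j(\zeta)=O(Lj\bar\delta)$ in (2). ∎

**Lemma 6.2.** Let $z_{1:t}$ be $L$-regular, with $L$ as in Lemma 6.1, and let $2\sigma\le\tau\le t\le2\tau$. Put $n=t-\tau$ and $\rho=\tau^{-1/2}+\|\delta\|(t-\xi)_+/t$. Then
$$g(\sigma,t)-g(\sigma,\tau)=\tilde O\big(\rho\sqrt n+n\rho^2+n\rho\|\delta\|\mathbf 1\{t>\xi\}\big).$$

*Proof.* By Lemma 6.1(a), the iterates of $\sigma$ and their averages are within $\tilde O(\rho)$ of $\theta_0$ at all times in $[\tau,t]$. Hence
$$\bar\theta_{\sigma+1:t}-\bar\theta_{\sigma+1:\tau}=\tilde O(n\rho/\tau).$$
Between these two points, the loss on $(\sigma,\tau]$ has gradient $\tilde O(\tau\rho)$. It therefore changes by $\tilde O(n\rho^2)$.

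The new observations contribute $(\bar\theta_{\sigma+1:t}-\theta_0)^\top\sum_{i=\tau+1}^tu_i+\tilde O(n\rho^2)$, which has the stated order. ∎

### 6.3 The survival probability

Let $\lambda(\mu)=2^{-1/3}\alpha\mu^{2/3}$. For $x\ge0$, define $\mu_*(x)$ by $\lambda(\mu_*(x))=(2\kappa-x^2/32)_+$. Then
$$\int_0^\infty\mu_*=\sqrt2\,\alpha^{-3/2}\int_0^{8\sqrt\kappa}\Big(2\kappa-\frac{x^2}{32}\Big)^{3/2}dx=\frac{6\pi\kappa^2}{\alpha^{3/2}}=\kappa.\tag{16}$$

The process $(Y,V)$ in (3) is stationary and satisfies $dV=-(V+Y/4)\,ds+dB$ for a Brownian motion $B$. The vectors $Y(0)\sim N(0,2I)$ and $V(0)\sim N(0,I/2)$ are independent.

Let $\mathbb Q$ be the law with the same initial state under which $V$ is a Brownian motion and $Y'=V$. Girsanov's theorem and Itô's formula give, on $[0,m]$,
$$\frac{dP}{d\mathbb Q}=\exp\Big\{q(0)-q(m)+\frac{dm}2-\int_0^m\Big(\frac{\|V\|^2}4+\frac{\|Y\|^2}{32}\Big)ds\Big\},\tag{17}$$
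where $q=\|V\|^2/2+Y^\top V/4+\|Y\|^2/8\ge0$. From the initial law, $Ee^{q(0)}<\infty$.

We also use the following fact. If $S_k$ is formed from the values $W(j)$, then
$$S_k-S(k)\text{ is centered Gaussian with bounded variance}.\tag{18}$$
Indeed, for $j\ge2$ the terms $j^{-1}\int_{j-1}^j\{W(j)-W(u)\}\,du$ are independent with variance $O(j^{-2})$. The remaining terms $\int_{j-1}^jW(u)(j^{-1}-u^{-1})\,du$ have $L^2$ norm $O(j^{-3/2})$.

**Proof of Theorem 4.1(i).** We use the strong approximation of Zaitsev (1998). Under our hypotheses, the sums $W_k(\zeta)$ can be coupled with a Brownian motion so that
$$P\Big(\max_{k\le n}\|W_k(\zeta)-W(k)\|>K'\log n+x\Big)\le e^{-x/K'}\qquad(x\ge0),$$
where $K'$ depends only on $d$ and $K_0$.

Combine this with (18) and Gaussian tail bounds. Outside an event of probability $e^{-c\log^3n}$,
$$|G_k(\zeta)-(Y^\top V)(\log t)|\le k^{-1/2}(\log n)^{O(1)}\qquad(k\le n,\ t\in[k,k+1]).$$
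Put $m=\log(n/\lceil n^\epsilon\rceil)$. By stationarity, it suffices to prove
$$P\big(Y^\top V\ge-m^{-3}\text{ on }[0,m]\big)\le e^{-(\kappa-o(1))m^2}.\tag{19}$$

Fix $\eta\in(0,1)$ and then a large $K$. Choose a continuous, compactly supported $\mu\ge\mu_*$ with $\int_0^\infty\mu\le\kappa+\eta$. By adding a narrow peak, we may make $\mu(0)$ as large as we wish. Put
$$\Gamma(r)=m^2\int_0^{r/\sqrt m}\mu,\qquad r_s=\|Y(s)\|,\qquad h=K/m,$$
and
$$Z=\exp\Big\{\Gamma(r_0)-\Gamma(r_h)-\int_0^h\Big(\frac{\|V\|^2}4+\frac{\|Y\|^2}{32}\Big)\Big\}\,\mathbf 1\{Y^\top V\ge-m^{-3}\text{ on }[0,h]\}.$$
With $c_\eta$ from Lemma 6.3 below, we claim that
$$\limsup_{m\to\infty}\ \sup_{y,v}E_{\mathbb Q}[Z\mid Y(0)=y,V(0)=v]\le c_\eta e^{-2(1-\eta)\kappa K}.\tag{20}$$

Assume (20) for the moment. The increments of $\Gamma$ over consecutive blocks telescope, and $0\le\Gamma\le(\kappa+\eta)m^2$. By (17) and the Markov property, the probability in (19) is at most
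$$e^{O(m)+(\kappa+\eta)m^2}\big(2c_\eta e^{-2(1-\eta)\kappa K}\big)^{\lfloor m^2/K\rfloor}.$$
Letting $m\to\infty$, then $K\to\infty$, then $\eta\to0$ gives (19).

It remains to prove (20). On the event in the definition of $Z$, we have $r_h\ge r_0-\sqrt{2hm^{-3}}$. Hence $m^{3/2}(r_h-r_0)\ge-o(1)$ there, and $Z\le1+o(1)$.

It is enough to consider sequences of initial states with $\|y\|/\sqrt m\to x\in[0,\infty]$. Under $\mathbb Q$ we have $V=v+B$, with $\sup_{[0,h]}\|B\|=O_P(m^{-1/2})$. If $\|v\|>m^{0.6}$ along a subsequence, then $\int_0^h\|V\|^2\to\infty$ in probability and $EZ\to0$ along it. So assume $\|v\|\le m^{0.6}$.

Then $\sup_{[0,h]}\|Y-y\|=o_P(1)$ and $\int_0^h\|Y\|^2\to Kx^2$ in probability. This settles $x=\infty$. For finite $x$,
$$\Gamma(r_h)-\Gamma(r_0)=(\mu(x)+o_P(1))\,m^{3/2}(r_h-r_0).$$

*The case $x=0$.* The vector $m^{3/2}Y(h)$ is Gaussian with covariance $K^3I/3$. Whatever its mean, its norm has a density bounded in terms of $d$ and $K$. Hence $\limsup EZ\le c(d,K)/\mu(0)$. This gives (20) once $\mu(0)$ is large.

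*The case $0<x<\infty$.* Uniformly for $s\le h$,
$$(Y^\top V)(s)=y^\top v+s\|v\|^2+y^\top B(s)+O_P(m^{-0.9}).$$
Therefore, uniformly for $t\in[0,K]$,
$$\frac{\sqrt m}{\|y\|}(Y^\top V)(t/m)=U(t)+o_P(1),$$
where $U$ is a real Brownian motion with some starting point and some constant drift $w\ge0$. Also $r_s'=(Y^\top V)(s)/r_s$ and $r_s/\|y\|=1+o_P(1)$.

Fix $\iota\in(0,1)$. With probability tending to one, $Z>0$ implies that $U+\iota\ge0$ on $[0,K]$ and
$$\Gamma(r_h)-\Gamma(r_0)\ge(1-\iota)\mu(x)\int_0^K(U+\iota)-O(\iota).$$
Apply Lemma 6.3 to $U+\iota$ and let $\iota\to0$. This gives
$$\limsup EZ\le c_\eta\exp\{-(1-\eta)\lambda(\mu(x))K-Kx^2/32\}.$$
Since $\lambda(\mu(x))+x^2/32\ge2\kappa$, (20) follows. ∎

**Proof of Theorem 4.1(ii).** By rotation, take $\mathbf e$ to be the first coordinate vector. Put $m=\log n$. Until the last step, $W,S,Y,V$ denote first coordinates.

*The profile.* Let $\chi=2\alpha^3/27$. Let $f$ be the increasing solution of
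$$3\chi/f'^2=2\kappa-f^2/32,\qquad f(0)=0.$$
It reaches $8\sqrt\kappa$ at time
$$\int_0^{8\sqrt\kappa}\sqrt{\frac{2\kappa-x^2/32}{3\chi}}\,dx=\frac{6\pi\kappa}{\alpha^{3/2}}=1.$$
Since $2\chi/f'^3=\mu_*(f)$, (16) gives
$$\int_0^1\Big(\frac\chi{f'^2}+\frac{f^2}{32}\Big)=2\kappa-\int_0^\infty\mu_*=\kappa.\tag{21}$$

*Following the profile.* We use the lower bound of Donsker and Varadhan (1975, 1976) in the following form. Let $O$ be a bounded open interval, and let $\phi\in C_c^\infty(O)$ satisfy $\int\phi^2=1$ and $\int x\phi^2<v$. Then Brownian motion stays in $O$ for time $t$, with time average below $v$, with probability at least $\exp\{-\frac t2\int\phi'^2-o(t)\}$. The bound is uniform over starting points in compact subsets of $O$.

The normalized function $\mathrm{Ai}(x-\alpha)$ on $(0,\infty)$ has $\int\phi'^2=\alpha/3$ and $\int x\phi^2=2\alpha/3$. After dilation to mean $v$, it has $\frac12\int\phi'^2=\chi/v^2$. It vanishes at zero, so it can be approximated in these integrals by compactly supported functions.

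Under $\mathbb Q$, the process $U(t)=\sqrt m\,V(t/m)$ is a Brownian motion on $[0,m^2]$. Divide this interval, and also $[0,1]$, into $j_0$ equal pieces. Let $v_j$ be the average slope of $f$ on piece $j$. Fix $\eta>0$, and let $\mathcal G$ be the event that

- $Y(0)\in[\varrho/4,\varrho/2]$ and $U(0)\in[1.04,1.06]$;
- $U\in[1,1.1]$ throughout the first piece;
- on each later piece $j$, the process $U$ stays in $[c_0,c_1]$, has time average at most $v_j+\eta$, and ends in $[1,1.1]$.

Here $[c_0,c_1]\subset(0,\infty)$ is a sufficiently large fixed interval. The initial condition has probability of order $m^{-1/2}$. The first piece costs a factor $e^{-O(m^2/j_0)}$. Each endpoint condition can be met in the last unit of time, at the price of a constant factor. The bound above and Jensen's inequality therefore give
$$\mathbb Q(\mathcal G)\ge\exp\Big\{-m^2\Big(\int_0^1\frac\chi{f'^2}+\eta+O(1/j_0)+o(1)\Big)\Big\}.$$

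On $\mathcal G$ we have $q=O(m)$ and $\int_0^mV^2=O(1)$. Moreover, $Y(sm)/\sqrt m$ exceeds $f(s)$ by an amount that is uniformly small when $\eta$ is small and $j_0$ and $m$ are large. By (17) and (21), for any $\eta'>0$ we can choose $\eta$ and $j_0$ so that
$$P(\mathcal G)\ge e^{-(\kappa+\eta')m^2}\quad\text{for all large }m.$$

*Passing to integer times.* We have $W(t)=\sqrt t\,(V+Y/2)(\log t)$. On $\mathcal G$, for large $m$ and all $k\le n$, this gives
$$\varrho\sqrt k/8\le W_k\le\varrho k/2,\qquad S_k\ge\varrho\sqrt k/8.$$
Also
$$W_k-\tfrac12S_k=\sqrt k\,V(\log k)-\tfrac12\{S_k-S(k)\}.\tag{22}$$

Suppose first that $\log k\le m/j_0$. Since $V\le Y/2$, the function $Y(\log t)/\sqrt t$ is nonincreasing, and $S_1-S(1)=V(0)-Y(0)/2\le0$. On the first piece, $\sqrt m\,V\in[1,1.1]$. Comparing the sum $S_k$ with the integral $S(k)$ term by term gives
$$S_k-S(k)\le\frac{0.1}{\sqrt m}\sum_{j=2}^kj^{-1/2}\le0.2\sqrt{k/m}.$$
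So (22) is at least $0.9\sqrt{k/m}$.

For larger $k$, (18) gives $|S_k-S(k)|\le m^2=o(\sqrt{k/m})$ for all such $k\le n$, outside an event of probability $e^{-cm^4}$. This probability is negligible beside $P(\mathcal G)$. In both ranges, the first coordinate contributes at least $cm^{-1/2}$ to $G_k$.

*The other coordinates.* Require their norm to be at most $m^{-1/3}\sqrt t$ for $t\in[1,n]$. This event is independent of the first coordinate. It asks a stationary Ornstein–Uhlenbeck process to stay in a ball of radius $m^{-1/3}$ for time $m$, which has probability $e^{-O(m^{5/3})}$.

By (2), these coordinates then contribute at most $4m^{-2/3}$ to $G_k$ in absolute value. Thus $G_k\ge1/m$ and $\|W_k\|\le\varrho k$ for all $k\le n$. ∎

**Lemma 6.3.** For $\eta\in(0,1)$ there is a constant $c_\eta\ge1$ with the following property. For every real Brownian motion $U$ with any starting point and any drift $w\ge0$, and all $\mu\ge0$ and $K>0$,
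$$E\Big[e^{-\mu\int_0^KU};\ U\ge0\text{ on }[0,K]\Big]\le c_\eta e^{-(1-\eta)\lambda(\mu)K}.$$

*Proof.* The case $\mu=0$ is trivial. By scaling, take $\mu=1/2$, so that $\lambda(\mu)=\alpha/2$. By enlarging $c_\eta$, we may assume $K\ge2$.

Let $\alpha'=(1-\eta/2)\alpha$ and $\phi(x)=\mathrm{Ai}(x-\alpha')$. This function is positive and bounded on $[0,\infty)$, and $\phi''=(x-\alpha')\phi$. By Itô's formula,
$$e^{-wU_t}\phi(U_t)\exp\Big\{\tfrac12(\alpha'+w^2)t-\tfrac12\int_0^tU\Big\},$$
stopped when $U$ leaves $[0,\infty)$, is a positive local martingale.

Put $x_0=2\alpha/\eta$, and let $\varsigma$ be the first time after $(1-\eta/2)K$ at which $U\le x_0$. Nonnegative paths with $\varsigma>K$ have $\frac12\int_0^KU\ge\alpha K/2$. By optional stopping, paths with $\varsigma\le K$ contribute at most
$$\frac{\sup_{[0,\infty)}\phi}{\min_{[0,x_0]}\phi}\exp\Big\{wx_0-\tfrac12(\alpha'+w^2)(1-\eta/2)K\Big\}.$$
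Finally, $(1-\eta/2)K\ge1$, $wx_0-w^2/2\le x_0^2/2$ and $(1-\eta/2)^2\ge1-\eta$. These give the stated bound. ∎
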